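# The Stopping Condition of Parallel Dual Coordinate Descent under Random Order: A Square-root Law in the Block Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel dual coordinate descent method of Chiang, Lee, and Lin stops when all projected-gradient values seen in an outer iteration have magnitude at most $\varepsilon$. These values come from different models, and the model may change again after the last one is computed. We ask how good the returned model is. Suppose that the $l$ instances are randomly ordered, and that blocks have size at most $b$ and, apart from the last, shrink by at most half at a time. Let $\rho$ be the ratio of the largest to the smallest instance norm. For $l1$-loss SVM, an outer iteration has probability at most $p$ of passing the test with a duality gap above $O(\rho(\sqrt b+\log(l/p)))$ times the bound given by an exact test. For a fixed selection threshold and arbitrary feasible starting points, the term $\rho\sqrt b$ is necessary. With equal blocks, testing before the last block is updated removes this term at no cost. Corresponding results hold for the $l2$ loss.

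**Keywords**

dual coordinate descent, linear classification, multi-core computing, stopping condition

## 1. INTRODUCTION

Dual coordinate descent (CD) is a standard way to train linear SVM [3, 6]. To use several cores, Chiang, Lee, and Lin [1] compute a block of gradient components in parallel and then sequentially update the variables with large projected gradients. The same components are reused to decide when to stop. This test is free, but in general it never examines the model that the user receives. In this work, we study what the test says about that model and how the answer depends on the block size.

The closest existing results are of three types.

1. **Limits and error bounds.** It is proved in [1] that the method terminates and that its output tends to the optimum as the tolerances tend to zero. For serial cyclic CD, quantitative analyses [4, 13] rely on data-dependent error-bound or growth constants.
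2. **Rates for randomized CD.** Duality-gap bounds are known under sampling with replacement [11], and tight rates are known under random permutations for smooth strongly convex functions [8]. They concern a prescribed number of steps, none of which is skipped on the basis of an old gradient.
3. **Stopping tests.** Yu and Li [14] certify the iterate returned by randomly reshuffled stochastic gradient methods, using gradients collected over an epoch. Their step sizes are $O(1/l)$, whereas CD takes full steps. The practical effect of SVM stopping criteria is examined in [9].

We give a bound for the returned model that involves neither the number of features nor a condition number or error-bound constant. Up to a logarithm, random order makes the free test as good as an exact test with tolerance $\rho\sqrt b\,\varepsilon$, as measured by the $l1$-loss duality gap. To our knowledge, no such bound has been published even for $b=1$.

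In Section 2, we describe the method and the difficulties. Upper bounds are in Section 3. Section 4 gives the lower bound and a change to the algorithm that avoids it. Section 5 discusses limitations. All proofs are in the supplementary materials after the references.

## 2. PARALLEL DUAL CD AND DIFFICULTIES OF ITS STOPPING CONDITION

### 2.1 Linear SVM and the Parallel Method

Given instances $x_i\in R^n$ with labels $y_i=\pm1$, $i=1,\dots,l$, write $z_i=y_ix_i$. Let $\nu=1$ for the $l1$ loss and $\nu=2$ for the $l2$ loss. The primal and dual objectives, both to be minimized, are

$$P(w)=\tfrac12\|w\|^2+C\sum_i\max(0,1-z_i^Tw)^\nu,$$

$$f(\alpha)=\tfrac12\|w(\alpha)\|^2+\tfrac D2\|\alpha\|^2-\sum_i\alpha_i,\qquad 0\le\alpha_i\le U,$$

where $w(\alpha)=\sum_i\alpha_iz_i$. Here $(U,D)=(C,0)$ if $\nu=1$, and $(U,D)=(\infty,1/(2C))$ if $\nu=2$. The duality gap

$$\operatorname{Gap}(\alpha)=P(w(\alpha))+f(\alpha)$$

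is the sum of the primal and dual errors. Define

$$r_i=\sqrt{\|z_i\|^2+D},\qquad \rho=\max_i r_i/\min_i r_i.$$

As in [1], instances with $r_i=0$ are removed beforehand. For normalized data, $\rho=1$.

Consider one outer iteration that starts from a feasible $\alpha^0$ and $w^0=w(\alpha^0)$. Let

$$G_i(w)=z_i^Tw-1+D\alpha_i^0,\qquad
\phi_i(w)=\begin{cases}|G_i(w)|&0<\alpha_i^0<U,\\ \max(0,-G_i(w))&\alpha_i^0=0,\\ \max(0,G_i(w))&\alpha_i^0=U.\end{cases}$$

We call $\phi_i(w)$ the *violation* of instance $i$ at $w$. Until $\alpha_i$ is updated, its value at the current model is the magnitude of the $i$th projected-gradient component.

**Algorithm 1** One outer iteration of [1, Algorithm 4]

1. Order the indices as $\pi(1),\dots,\pi(l)$ and cut this list into blocks. Set $M=0$.
2. For each block in turn:
   - (a) Compute $\phi_i(w)$ for all its indices in parallel. Replace $M$ by the maximum of $M$ and these values.
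   - (b) Visit in order the indices whose value in (a) was at least $\delta\varepsilon$. With the current $w$, compute
   $$d=\min(\max(\alpha_i-G_i(w)/r_i^2,0),U)-\alpha_i.\tag{1}$$
   If $|d|\ge\bar\varepsilon$, add $d$ to $\alpha_i$ and $dz_i$ to $w$.
3. Stop if $M\le\varepsilon$.

The method in [1] also stops if no variable has changed. All gradients then refer to the returned model, so our question does not arise for that exit.

Let $(\alpha^t,w^t)$ be the state after position $t$. A *boundary* is $0$ or the last position of a block. A position $t$ in the block following boundary $s$ *passes* if $\phi_{\pi(t)}(w^s)\le\varepsilon$. Thus $M\le\varepsilon$ means that every position passes.

### 2.2 Difficulties in Analyzing the Stopping Condition

Without random order, the test can fail badly even in three dimensions.

**Proposition 1** *Let $l\ge800$, $\varepsilon=80/l$, $C=2$, and*

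$$z_i=\big(\cos(2\pi i/l),\ \sin(2\pi i/l),\ 1/13\big).$$

*Run cyclic CD for the $l1$ loss from $\alpha=0$, with blocks of size one and no skipped steps. It stops after two outer iterations and misclassifies at least $44\%$ of the instances. The optimal model has zero loss.*

For $l=800$, the tolerance is $0.1$, the LIBLINEAR default reported in [1].

Random permutation was proposed in [6] to speed up training. It also makes the next block a random sample of the unvisited instances. However, this says nothing directly about visited instances, and at termination all instances have been visited. Comparing runs on two similar permutations is also difficult, because the threshold $\delta\varepsilon$ is discontinuous. A tiny change in $w$ can switch on a whole block of updates.

## 3. GUARANTEES FOR THE RETURNED MODEL

We use the following conditions.

- **(A1)** The permutation $\pi$ is uniformly random.
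- **(A2)** At position $t$, step (1) is either taken or skipped. The choice is a function of $\pi(1),\dots,\pi(t)$.
- **(A3)** The size of a block is a function of the part of $\pi$ that precedes it, and is at most $b$. Each block other than the first and last is at least half as large as its predecessor.

Condition (A2) allows any $\delta$ and $\bar\varepsilon$. Condition (A3) allows equal blocks, as well as the adaptive rule in [1, Section 4.2] with halves rounded up.

Let $\tau$ be the first boundary whose following block contains more than half of the remaining indices. For equal blocks of size $b$, we have $\tau=l-b$. Throughout, $c$ denotes an absolute constant that may change between occurrences, and

$$L=\log(el/p),\qquad 0<p<1.$$

### 3.1 Our Idea for the Analysis

We argue backward from the end of the outer iteration. The block following $\tau$ is tested at $w^\tau$, so its violations at that model are small. We then extend this information to sets of roughly doubling size, until all instances are covered.

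Each extension is a generalization problem, because $w^\tau$ depends on how the larger set was split. The key fact is that a run which keeps passing the test moves little. For unit-norm data, its last $m$ steps move $w$ by about $\varepsilon\sqrt m$. A ball of this radius is just small enough for $m$ random instances to control violations to accuracy about $\varepsilon$. Each doubling therefore costs about $\varepsilon$, and there are $O(\log l)$ doublings.

### 3.2 Theoretical Properties

First we bound the whole distribution of violations.

**Theorem 1** *Assume (A1)–(A3). For either loss, any data, and any feasible $\alpha^0$, the following holds with probability at least $1-p$. If $M\le\varepsilon$, then for every $k$, the $k$th largest of $\phi_1(w^\tau),\dots,\phi_l(w^\tau)$ is at most*

$$c\rho\varepsilon L\sqrt{\frac lk\log\frac{el}k}.\tag{2}$$

*At the returned model $w^l$, the same bound holds after adding $5\rho\varepsilon\sqrt b$.*

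An exact test, which evaluates all projected gradients at one point, certifies $\operatorname{Gap}\le Cl\varepsilon^\nu$; see (9). The next theorem compares the free test with this benchmark.

**Theorem 2** *Under the assumptions of Theorem 1, with probability at least $1-p$, the condition $M\le\varepsilon$ implies*

$$\operatorname{Gap}(\alpha^l)\le\begin{cases}c\,Cl\varepsilon\cdot\rho\,(\sqrt b+L)& l1\text{ loss},\\ c\,Cl\varepsilon^2\cdot\rho^2(b+L^4)& l2\text{ loss}.\end{cases}$$

*The same bounds hold for $\operatorname{Gap}(\alpha^\tau)$ with the terms $\sqrt b$ and $b$ deleted.*

For a whole run with fresh permutations, apply the theorem to outer iteration $K$ with $p/(2K^2)$ in place of $p$. By a union bound, with probability at least $1-p$ the result holds at whichever iteration $K$ passes the test, with $L=\log(2elK^2/p)$.

In the $l1$ bound, $L$ cannot be replaced by $o(L/\log L)$. To see this, take the second outer iteration of Proposition 1 and $p=1/(2\cdot l!)$. The cyclic order has probability $2p$ and gives a gap of $\Omega(Cl\varepsilon\cdot l)$, while $L=\Theta(l\log l)$.

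## 4. THE BLOCK SIZE AND IMPLEMENTATION ISSUES

### 4.1 A Lower Bound

One might expect random order to make the last block behave like the earlier ones, whose effects were tested. The next theorem shows otherwise. In its proof, one group of instances acts as a clock, and it carries a second group across the threshold $\delta\varepsilon$ just before the last block.

**Theorem 3** *Let $b\ge1$ and $l=Tb$, where $T\ge8$ is a multiple of four. Let $C\ge2$, $\rho_0\ge2$, $\varepsilon,\delta\in(0,1/2]$, and $\bar\varepsilon\le\delta\varepsilon/4$. Put*

$$Y=\rho_0\,\delta\varepsilon\sqrt b/64.$$

*For either loss, there are data with $\rho\le\rho_0$ and a feasible $\alpha^0$ with the following properties.*

1. *The point $\alpha^0$ passes the exact test with tolerance $\varepsilon$ and has no training errors.*
2. *Run Algorithm 1 from $\alpha^0$ with random order and blocks of size $b$. With probability at least $\max(1-3e^{-b/64},\,64^{-b})$, it stops after one outer iteration with*
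$$\operatorname{Gap}(\alpha^l)\ge Cl\,Y^\nu/8.$$
*On this event, if $Y>1$, the returned model misclassifies at least $l/4$ instances.*

The probability is bounded below by an absolute constant, and it exceeds $0.94$ for $b\ge256$. For fixed $\delta$ and sufficiently small fixed $p$, Theorems 2 and 3 therefore match up to constants once $b\ge(\log l)^{2\nu}$. For smaller $b$, they match up to logarithmic factors.

Because $f$ never increases, the dual error in Theorem 3 stays at most $Cl\varepsilon^\nu$. The damage is to the primal model and would not appear in a plot of the dual objective.

### 4.2 Testing Before the Last Update

The value of $M$ is final after step 2(a) of the last block. We can thus move the test:

> In the last block, if $M\le\varepsilon$ after step 2(a), stop without running step 2(b).

With equal blocks, the modified method stops in the same outer iteration, does no more work, and returns $\alpha^\tau$. By Theorem 2, its $l1$-loss gap is $O(Cl\varepsilon\rho L)$ for every block size. With adaptive sizes, the same result follows if the block after $\tau$ absorbs all remaining indices, which less than doubles its size.

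## 5. DISCUSSION AND CONCLUSIONS

### 5.1 Limitations

Our upper bounds concern the absolute duality gap. They do not certify a small relative gap or a small maximum violation. The constants are not optimized and we report no experiments, so the results describe scaling and give no useful numerical guarantee at $\varepsilon=0.1$.

Theorem 3 uses a nonzero starting point, which [1] permits. We have not proved it for $\alpha^0=0$. We also do not know the sharp dependence on $\delta$, or whether the term $\log l$ is needed for fixed $p$.

### 5.2 Conclusions

Under (A1)–(A3), the stopping condition of parallel dual CD certifies the model that is actually returned. For a fixed selection threshold, the effective tolerance is $\rho\sqrt b\,\varepsilon$ in the worst case, up to logarithms. The dependence on the block size comes only from the final updates and disappears when they are omitted.

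---

# SUPPLEMENTARY MATERIALS

## I. THREE LEMMAS

Define

$$\psi_i=\phi_i/r_i,\qquad \eta=\varepsilon/\min_i r_i.$$

Then $|\psi_i(w)-\psi_i(w')|\le|z_i^T(w-w')|/r_i\le\|w-w'\|$. An index at a passing position has $\psi_i\le\eta$ at the start of its block. Also, $\psi_i\le a\eta$ implies $\phi_i\le a\rho\varepsilon$.

Let $\lambda_t=r_{\pi(t)}|d|$, where $d$ is the step at position $t$, taken to be zero if skipped.

**Lemma 1** *Let $s$ be a boundary and suppose that positions $s+1,\dots,s+j$ pass. Then*

$$\|w^{s+j}-w^s\|^2\le4\eta\sqrt j\,\Big(\sum_{k=1}^j\psi_{\pi(s+k)}(w^s)^2\Big)^{1/2}.\tag{3}$$

*If these positions lie in one block, then also $\|w^{s+j}-w^s\|\le\eta\sqrt j$.*

*Proof.* Let $t>s$, $i=\pi(t)$, and let $d$ be the step. Optimality of (1) gives

$$d\,\big(G_i(w^{t-1})+r_i^2d\big)\le0,$$

which also holds for a skipped step. We have $G_i(w^{t-1})=G_i(w^s)+z_i^T(w^{t-1}-w^s)$. Feasibility of $\alpha_i^0+d$ gives $-dG_i(w^s)\le|d|\phi_i(w^s)$. Therefore

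$$\begin{aligned}\|w^t-w^s\|^2-\|w^{t-1}-w^s\|^2&=2d\,z_i^T(w^{t-1}-w^s)+d^2\|z_i\|^2\\&\le2\lambda_t\psi_i(w^s)-\lambda_t^2.\end{aligned}\tag{4}$$

Within one block, the right side is at most $2\lambda_t\eta-\lambda_t^2\le\eta^2$. Summing proves the second claim.

The same sum is nonnegative, so $\sum\lambda_t^2\le2\eta\sum\lambda_t$. By Cauchy–Schwarz, $\sum\lambda_t^2\le4\eta^2j'$ on any passing prefix of length $j'$ of a block. Adding over blocks gives $\sum_{t=s+1}^{s+j}\lambda_t^2\le4\eta^2j$. Now sum (4) and apply Cauchy–Schwarz again to obtain (3). ∎

The next lemma uses the random order. A large violation at $w^s$ can escape detection only if its index comes late enough for the model to have moved.

**Lemma 2** *Condition on the order up to a boundary $s$, and fix $1\le h\le l-s$. If positions $s+1,\dots,s+h$ pass, let*

$$A=\max_{1\le j\le h}\frac1\eta\Big(\frac1j\sum_{k=1}^j\psi_{\pi(s+k)}(w^s)^2\Big)^{1/2}.$$

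*Otherwise let $A=0$. Then $\mathbb E\,e^{A/128}\le e$. If these positions pass, then*

$$\|w^{s+j}-w^s\|^2\le4\eta^2Aj,\qquad 0\le j\le h.\tag{5}$$

*Proof.* Inequality (5) follows from (3). Put $v_i=\psi_i(w^s)^2/\eta^2$; these numbers are fixed by the conditioning. Position $s+k$ is tested at a boundary in $[s,s+k-1]$. If all $h$ positions pass, (5) gives

$$v_{\pi(s+k)}\le\big(1+2\sqrt{A(k-1)}\big)^2\le2+8A(k-1).\tag{6}$$

Fix $x\ge2$. Let $j$ be the *largest* number in $\{1,\dots,h\}$ for which $v_{\pi(s+1)},\dots,v_{\pi(s+j)}$ have mean above $x^2$. It exists if $A>x$. Condition on $j$, on the set of these $j$ indices, and on the order of all later indices. Reordering the $j$ indices changes none of this information, so their order is still uniform.

If $x<A\le2x$, then (6) requires each of these indices $i$ to be preceded by at least

$$a_i=\max(0,v_i-2)/(16x)$$

of the others. The mean of the $a_i$ is at least $(x^2-2)/(16x)\ge x/32$.

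Reveal the positions of the indices in decreasing order of $a_i$. If all earlier requirements have been met, the positions forbidden to $i$ are all still free. Hence $i$ meets its requirement with conditional probability at most $\max(0,1-a_i/j)\le e^{-a_i/j}$. Multiplying gives

$$\Pr(x<A\le2x)\le e^{-x/32}.$$

Summing over $x=64,128,256,\dots$, we obtain

$$\mathbb E\,e^{A/128}\le e^{1/2}+e^{-1}+e^{-2}+e^{-4}+\cdots<e.\qquad∎$$

The last lemma is a version of known PAC-Bayesian bounds. Gaussian smoothing of margins comes from [7, 10], and transductive bounds of this type appear in [2]. Transductive learning was applied to without-replacement optimization in [12].

We use Hoeffding's comparison [5, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular, Chernoff bounds remain valid without replacement.

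For fixed $\sigma,\theta>0$ and a standard Gaussian vector $g$, define

$$H_S(w)=\frac1{|S|}\sum_{i\in S}\Pr\nolimits_g\big(\psi_i(w+\sigma g)>\theta\big).$$

**Lemma 3** *Fix $S$, $\bar w$, and $\Lambda>0$. Let $S'$ be a uniformly random $m$-element subset of $S$. With probability at least $1-2e^{-\Lambda}$, every $w$ satisfies*

$$\sqrt{H_S(w)}\le\sqrt{H_{S'}(w)}+\frac{\sqrt2\,\|w-\bar w\|}{\sigma\sqrt m}+2\sqrt{\frac\Lambda m}.$$

*Proof.* For a fixed vector $v$, let $X$ and $X'$ be the fractions of $S$ and $S'$ with $\psi_i(v)>\theta$. Put $V=\max(0,\sqrt X-\sqrt{X'})$. If $V\ge a>0$, then $X'\le X-a\sqrt X$. By the lower-tail Chernoff bound, this has probability at most $e^{-ma^2/2}$. Integration gives $\mathbb E_{S'}e^{mV^2/4}\le2$.

By Markov's inequality, with probability at least $1-2e^{-\Lambda}$,

$$\mathbb E_{v\sim N(\bar w,\sigma^2I)}\,e^{mV^2/4}\le e^\Lambda.$$

The change-of-measure inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^F$ then gives, for all $w$,

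$$\frac m4\,\mathbb E_{v\sim N(w,\sigma^2I)}V^2\le\frac{\|w-\bar w\|^2}{2\sigma^2}+\Lambda.$$

Take $L^2$ norms in $\sqrt X\le\sqrt{X'}+V$ under this Gaussian measure to finish the proof. ∎

## II. PROOF OF THEOREM 1

**Step 1: movement on each scale.** Set $t_0=0$ and $m_j=l-t_j$. While $m_j>0$, let $t_{j+1}$ be the first boundary with $l-t_{j+1}\le m_j/2$. There are at most $1+\log_2l$ such levels $j$.

Let $A_j$ be the variable of Lemma 2 for $s=t_j$ and $h=\lfloor m_j/2\rfloor$. Set $A_j=0$ if $h=0$ or if level $j$ does not exist. Each $t_j$ is a stopping time, and $A_j$ is determined by the order up to $t_{j+1}$. Successive conditioning gives

$$\mathbb E\exp\Big(\sum_jA_j/128\Big)\le e^{1+\log_2l}.$$

Thus $\sum_jA_j\le cL$ with probability at least $1-p/2$.

Suppose that this bound holds and that $M\le\varepsilon$. For each existing level put $\beta_j=1+\sqrt{2A_j}$. Then $\sum_j\beta_j\le\sum_j\beta_j^2\le cL$.

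The last block of level $j$ starts fewer than $m_j/2$ positions after $t_j$, and its size is at most $m_j$. By (5) and Lemma 1, every boundary $t\in[t_j,t_{j+1}]$ satisfies

$$\|w^t-w^{t_j}\|\le\eta\beta_j\sqrt{m_j}.$$

Let $\Delta_j$ be the largest distance between two models at boundaries in $[t_j,l]$. Since $m_{j+1}\le m_j/2$,

$$\Delta_j\le2\eta\sqrt{m_j}\sum_{i\ge j}2^{-(i-j)/2}\beta_i.$$

Hence, for an absolute constant $c_1$,

$$\Delta_j\le c_1\eta\sqrt{Lm_j},\qquad\sum_j\frac{\Delta_j}{\sqrt{m_j}}\le c_1\eta L.\tag{7}$$

**Step 2: a uniform sampling event.** For each $k\in\{1,\dots,l\}$ put $x=k/l$. With an absolute constant $c_2$ to be chosen, define the deterministic numbers

$$m_*=\frac{c_2L}x,\qquad\sigma=\frac{c_2\eta L}{\sqrt x},\qquad q=\sqrt{2\log(32/x)},$$

$$\theta=\eta+c_1\eta\sqrt{Lm_*}+\sigma q.$$

For all fixed $0\le s\le a<a'\le l$, apply Lemma 3 conditionally on $\pi(1),\dots,\pi(s)$, with

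$$S=\{\pi(t):t>s\},\qquad S'=\{\pi(t):a<t\le a'\},\qquad\bar w=w^s.$$

Take $\Lambda=\log(4l^4/p)\le4L$. There are at most $l^4$ choices of $(k,s,a,a')$, so all the conclusions hold together with probability at least $1-p/2$. This step does not condition on passing the test. Its conclusions may be used at random positions and random models because they hold simultaneously.

From now on, assume the events of both steps and $M\le\varepsilon$, and fix $k$.

**Step 3: the backward chain.** Choose $J$ with $t_J\le\tau<t_{J+1}$. For $j\le J$, let $S_j$ be the set of indices after position $t_j$. Let $S_{J+1}$ be the block following $\tau$. We claim that

$$|S_{j+1}|>m_j/4,\qquad 0\le j\le J.$$

For $j<J$, the last block of level $j$ starts with more than $m_j/2$ indices remaining. It starts before $\tau$, so it leaves at least half of them. For $j=J$, more than $m_J/2$ indices remain at $\tau$, and $S_{J+1}$ contains more than half of them.

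Let $j_*$ be the first $j\le J$ with $m_j\le m_*$, or $J+1$ if there is none. Every $i\in S_{j_*}$ satisfies

$$\psi_i(w^\tau)\le\eta+c_1\eta\sqrt{Lm_*}=\theta-\sigma q.$$

Indeed, if $j_*=J+1$, then $i$ was tested at $w^\tau$. Otherwise it was tested at a model within distance $\Delta_{j_*}$ of $w^\tau$, and (7) applies.

Adding $\sigma g$ changes $\psi_i$ by more than $\sigma q$ with probability at most $2e^{-q^2/2}=x/16$. Thus $H_{S_{j_*}}(w^\tau)\le x/16$.

Apply Step 2 to $(S_j,S_{j+1})$ for each $j<j_*$, always with $w=w^\tau$. The corresponding $m_j$ decrease geometrically and exceed $m_*$. Together with (7), this gives

$$\begin{aligned}\sqrt{H_{S_0}(w^\tau)}&\le\frac{\sqrt x}4+\sum_{j<j_*}\Big(\frac{2\sqrt2\,\Delta_j}{\sigma\sqrt{m_j}}+4\sqrt{\frac\Lambda{m_j}}\Big)\\&\le\sqrt x\,\Big(\frac14+\frac{2\sqrt2\,c_1}{c_2}+\frac{28}{\sqrt{c_2}}\Big).\end{aligned}\tag{8}$$

Choose $c_2$ so that the last bracket is at most $1/2$. Then $H_{S_0}(w^\tau)\le x/4$.

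If $k$ indices had $\psi_i(w^\tau)>\theta+\sigma q$, we would have $H_{S_0}(w^\tau)\ge15x/16$, a contradiction. Finally,

$$\theta+\sigma q\le c\eta L\sqrt{\log(e/x)/x},$$

which proves (2).

**Step 4: the remaining updates.** The block following $\tau$ has size at most $b$ and leaves fewer indices than it contains. By (A3), the next block, if there is one, takes more than half of the remaining indices. It too leaves fewer than it contains, and the argument repeats. The block sizes after $\tau$ are therefore at most $b,b,b/2,b/4,\dots$. By Lemma 1,

$$\|w^l-w^\tau\|\le\eta\sqrt b\,\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le5\eta\sqrt b.$$

Hence each $\phi_i$ changes by at most $5\rho\varepsilon\sqrt b$. ∎

## III. PROOF OF THEOREM 2

For feasible $\alpha$ and any $w$, let $\Gamma(\alpha,w)=\sum_i\gamma_i(\alpha_i,w)$, where

$$\gamma_i(a,w)=\max_{d:\ 0\le a+d\le U}\Big[-d\,(z_i^Tw-1+Da)-\tfrac D2d^2\Big]\ge0.$$

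The identity

$$C\max(0,1-z_i^Tw)^\nu=\max_{0\le a'\le U}\big[a'(1-z_i^Tw)-\tfrac D2a'^2\big]$$

shows that

$$P(w)+f(\alpha)=\Gamma(\alpha,w)+\tfrac12\|w-w(\alpha)\|^2.$$

For $a=\alpha_i^0$, the expression defining $\gamma_i$ is at most $|d|\phi_i(w)-Dd^2/2$. Using $|d|\le C$ for the $l1$ loss and $D=1/(2C)$ for the $l2$ loss, we get

$$\Gamma(\alpha^0,w)\le C\sum_i\phi_i(w)^\nu.\tag{9}$$

Since $f(\alpha^t)\le f(\alpha^0)$,

$$\operatorname{Gap}(\alpha^t)\le P(w^t)+f(\alpha^0)=\Gamma(\alpha^0,w^t)+\tfrac12\|w^t-w^0\|^2,$$

$$\tfrac12\|w^t-w^0\|^2\le P(w^0)+f(\alpha^t)\le\Gamma(\alpha^0,w^0).$$

Consequently,

$$\operatorname{Gap}(\alpha^t)\le C\sum_i\big(\phi_i(w^t)^\nu+\phi_i(w^0)^\nu\big).\tag{10}$$

Apply Lemma 2 with $s=0$ and $h=l$. With probability at least $1-p/2$, the condition $M\le\varepsilon$ implies that the root mean square of the $\phi_i(w^0)$, and hence their mean, is at most $c\rho\varepsilon L$.

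Next apply Theorem 1 with $p/2$, and use

$$\frac1l\sum_{k=1}^l\sqrt{\frac lk\log\frac{el}k}\le\int_0^1\sqrt{\frac{\log(e/x)}x}\,dx\le c,\qquad\sum_{k=1}^l\frac1k\log\frac{el}k\le L^2.$$

Substitution into (10), with $t=\tau$ and $t=l$, proves the theorem. ∎

## IV. PROOF OF THEOREM 3

**The data.** Put

$$N=l/4,\qquad R=\rho_0/2,\qquad\kappa^2=\frac\delta{2N},\qquad\zeta^2=\frac1b,$$

with $\kappa,\zeta>0$. Note that $N\ge2b$ and $\kappa^2\le1/(8b)$. For real $k\in[0,N]$, let

$$g_k=\varepsilon\big(1-(1+\kappa^2)^{-k}\big).$$

This is strictly increasing in $k$ and is at most $\varepsilon k\kappa^2\le\delta\varepsilon/2$. Set $k_0=N-3b/8$ and $\theta=\delta\varepsilon-g_{k_0}\in[\delta\varepsilon/2,\delta\varepsilon]$.

Take orthonormal vectors $u,v,e_1,\dots,e_l$, and let $z_i=\sqrt{1-D}\,e_i+s_i$. There are $N$ instances of each of four types. In the table, $g=\kappa\,u^Tw$, and the gradient is that of a variable not yet updated.

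| Type | $s_i$ | $\alpha_i^0$ | Gradient |
|---|---|---|---|
| 1 | $\kappa u$ | $1-\varepsilon$ | $-(\varepsilon-g)$ |
| 2 | $-\kappa u+\zeta v$ | $1-\theta$ | $-(\theta+g-\zeta v^Tw)$ |
| 3 | $-Rv$ | $1$ | $-R\,v^Tw$ |
| 4 | $(\varepsilon-\theta)\kappa u+(R-(1-\theta)\zeta)v$ | $1$ | $s_i^Tw$ |

Type 4 is chosen so that $\sum_i\alpha_i^0s_i=0$, which gives $u^Tw^0=v^Tw^0=0$. All initial gradients have magnitude at most $\varepsilon$, and all initial margins $z_i^Tw^0$ are at least $1-\varepsilon-D>0$. This proves the first property. Moreover, $r_i^2=1+\|s_i\|^2\in[1,4R^2]$, so $\rho\le\rho_0$.

**The event.** Require that

- the last block has at most $3b/8$ instances of type 1;
- the last two blocks together have more than $3b/8$ of type 1;
- the last block has at least $b/8$ of type 2.

Each requirement allows a deviation of $b/8$ from the mean in a sample of size at most $2b$. By Hoeffding's inequality, all three hold with probability at least $1-3e^{-b/64}$.

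They also hold if the last two blocks consist entirely of types 1 and 2, respectively. This has probability at least $((N-b)/l)^{2b}\ge64^{-b}$.

**Before the last block.** We show by induction that exactly the type 1 variables are updated. After $k$ such updates, $v^Tw=0$ and $g=g_k$, because each one divides $\varepsilon-g$ by $1+\kappa^2$.

At the start of any block other than the last, $k<k_0$. The gradient magnitudes of the four types are then

$$\varepsilon-g_k\in[\delta\varepsilon,\varepsilon],\qquad\theta+g_k<\delta\varepsilon,\qquad0,\qquad(\varepsilon-\theta)g_k<\delta\varepsilon.$$

So the block passes and only type 1 is selected. Its steps lie in $[\varepsilon/2,\varepsilon]$, so they are neither skipped nor clipped.

**The last block.** Now $k\ge k_0$, so $\theta+g_k\in[\delta\varepsilon,3\delta\varepsilon/2]$. The other three estimates are unchanged. The block passes, giving $M\le\varepsilon$, and exactly types 1 and 2 are selected.

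Let $\chi=\theta+g-\zeta v^Tw$, which starts at a value of at least $\delta\varepsilon$. Unclipped steps act as follows.

- A type 1 step moves $g$ toward $\varepsilon$ and increases $\chi$.
- A type 2 step has size $d=\chi/(1+\kappa^2+\zeta^2)$. It replaces $\chi$ by $d$, decreases $g$ by $\kappa^2d$, and increases $v^Tw$ by $\zeta d$.

By induction, $g<\varepsilon$, $v^Tw\ge0$, $0<\chi\le2\varepsilon$, and $g\ge-2\varepsilon b\kappa^2\ge-\varepsilon/4$. All steps thus lie in $(0,1]$, and none is clipped because $C\ge2$. Every type 2 step is at least

$$\delta\varepsilon(1+\kappa^2+\zeta^2)^{-b}\ge\delta\varepsilon e^{-9/8}\ge\delta\varepsilon/4\ge\bar\varepsilon,$$

so it is taken. There are at least $b/8$ of them, and hence $v^Tw^l\ge\delta\varepsilon\sqrt b/32$.

Each type 3 variable still equals $1$, and its gradient is now at most $-Y$. Its term $\gamma_i$ in $\operatorname{Gap}(\alpha^l)=\Gamma(\alpha^l,w^l)$ is at least $(C-1)Y\ge CY/2$ for the $l1$ loss, and at least $CY^2$ for the $l2$ loss. Summing over these $l/4$ instances gives the gap bound. Their margins are at most $1-Y$, which proves the last claim. ∎

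## V. PROOF OF PROPOSITION 1

The point $\alpha_i=169/l$ gives $w=(0,0,13)$ and zero gradient. It is therefore optimal and has zero loss.

Let $h=2\pi/l$, $u_t=(\cos th,\sin th)$, and $u_t^\perp=(-\sin th,\cos th)$. Count steps consecutively over the first two outer iterations. An unclipped step $t$ leaves its own margin equal to one, so the model after it has the form

$$\big(a_tu_t-v_tu_t^\perp,\ 13(1-a_t)\big).$$

Here $169(1-a_t)$ is the sum of all steps so far. The first step is $169/170$, and $v_1=0$. Direct calculation shows that the gradient seen at step $t+1$ is $-q_t$, where

$$q_t=a_t(1-\cos h)+v_t\sin h,\qquad v_{t+1}=a_t\sin h+v_t\cos h.$$

That step has size $169q_t/170$.

We claim that $a_t\in[1/2,1]$ for $t\le2l$. While this holds, we have $0\le v_t\le(t-1)h$ and

$$0<q_t\le(t-\tfrac12)h^2\le8\pi^2/l<\varepsilon.$$

The sum of the steps up to step $2l$ is then at most $1+(2l)^2h^2/2<80$, which closes the induction. Each $\alpha_i$ stays below $1+\varepsilon<C$, so no step is clipped. The first outer iteration fails the test at its first position, and the second passes.

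For $l\ge800$, the recursion gives

$$v_{2l}\ge(2l-1)\,\frac{\sin h}2\,(\cos h)^{2l}\ge5.9.$$

An instance at angle $\vartheta$ from $u_{2l}$ has margin at most $1-v_{2l}\sin\vartheta$, which is negative if $\sin\vartheta>1/5.9$. The fraction of such instances is at least

$$\frac{\pi-2\arcsin(1/5.9)}{2\pi}-\frac1l>0.44.\qquad∎$$
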